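# The binned maximum likelihood estimator in the current status continuous mark model with a growing number of bins

Claude

*Autonomous unpublished manuscript*

**Abstract.** In the current status continuous mark model the nonparametric maximum likelihood estimator (MLE) is inconsistent, and the usual repair is to group the marks into $K$ bins. The asymptotic behavior of this binned MLE has been known only for fixed $K$, where it converges at rate $n^{1/3}$ to a nonstandard limit. We determine its behavior when $K$ grows with the sample size $n$. The estimator is consistent if and only if $K/n\to0$. Throughout this range, under local smoothness conditions, its error at a bin boundary is the sum of a bias of order $(K/n)^{2/3}$ and an asymptotically normal term of order $n^{-1/3}K^{-1/6}$, and we identify both constants. Refining the bins therefore first improves the rate, even for the marginal distribution of the event time. With $K$ of order $n^{2/5}$ the binned MLE attains the rate $n^{2/5}$ of kernel estimators, without any smoothing in time.

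**Keywords**: bivariate distribution function, censored data, competing risks, asymptotic normality, Grenander estimator

**AMS Subject Classification**: 62G05, 62G20, 62N02, 62E20.

## 1 Introduction

Often all that is known about an event time $X$ is whether it precedes an inspection time $T$. For such current status data, the nonparametric maximum likelihood estimator (MLE) of the distribution function converges at rate $n^{1/3}$ to a non-normal limit (Groeneboom and Wellner 1992). In the current status continuous mark model the event also carries a continuous mark $Y$, which is revealed only if $X\le T$, and the aim is to estimate the joint distribution function $F_0$ of $(X,Y)$. The model comes from HIV vaccine trials, where $Y$ measures how far the infecting virus is from the vaccine strain (Hudgens, Maathuis and Gilbert 2007).

Maathuis and Wellner (2008) prove that the MLE is inconsistent in this model. They, and Hudgens et al. (2007), repair it by grouping the marks into $K$ bins, which produces current status data with $K$ competing risks. For fixed $K$, Groeneboom, Maathuis and Wellner (2008a, 2008b) prove that this *binned MLE* converges at rate $n^{1/3}$. They describe the limit by a self-induced system of convex minorants.

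A fixed number of bins recovers $F_0$ on finitely many lines only. To estimate $F_0$ itself, $K$ has to grow with $n$. Maathuis and Wellner (2008, section 4) suggest letting the binwidth tend to zero more slowly than $1/n$, but do not analyze the resulting estimator. Groeneboom, Jongbloed and Witte (2012a, 2012b) record its consistency and asymptotic distribution as unknown, and turn to other estimators. For kernel plug-in estimators they prove asymptotic normality at rate $n^{2/5}$, but these estimators need not be distribution functions. For a maximum smoothed likelihood estimator they prove consistency and conjecture the same rate. Jongbloed, van der Meulen and Pang (2022) obtain a slower contraction rate for a Bayesian procedure.

In this paper we solve the problem for the binned MLE itself. We prove that it is consistent exactly when $K/n\to0$. For every such sequence $K\to\infty$, however slow or fast, we prove at the bin boundaries $z$ that
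$$\hat F_n(t_0,z)-F_0(t_0,z)=(K/n)^{2/3}\{\beta(z)+o_p(1)\}+n^{-1/3}K^{-1/6}N_n,\qquad N_n\leadsto\mathcal N(0,\sigma^2(z)).$$
So the cube root rate and the nonstandard limit both disappear as soon as $K\to\infty$. If $K\sim c_1n^{2/5}$, the estimator is asymptotically normal at rate $n^{2/5}$, for every $z$.

The gain is related to a finding of Banerjee, Durot and Sen (2019). They show that an average of isotonic estimators, computed from independent subsamples, is asymptotically normal, at rates approaching $n^{7/19}$. The obstacle to a faster rate is the bias, which Dai, Song, Barber and Raskutti (2020) bound sharply up to logarithmic factors. We need the exact leading term of such a bias. The main difficulty here, however, is that the $K$ components of the MLE are dependent and have no closed form. Their interaction contributes at first order to both $\beta$ and $\sigma^2$.

The paper is organized as follows. Section 2 defines and characterizes the estimator. Consistency is treated in section 3 and the asymptotic distribution in section 4. Section 5 contains a discussion. Technical proofs are collected in Appendix A, and results on a single bin in Appendix B.

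## 2 Model description and definition of the estimator

Let $(X_i,Y_i)$, $i=1,\dots,n$, be i.i.d. with distribution function $F_0$ and density $f_0$, with the marks scaled to lie in $(0,1]$. Let the $T_i$ be i.i.d. with distribution function $G$, independent of these pairs. We observe $(T_i,Z_i)$, where $Z_i=1_{\{X_i\le T_i\}}Y_i$. Write $S_0(t)=P(X>t)$, and let $\partial_j$ denote the partial derivative in the $j$th argument.

Let $K=K_n$, $B_k=((k-1)/K,k/K]$ and $F_{0,k}(t)=P(X\le t,Y\in B_k)$. With $B_0=\{0\}$, define the measures
$$V_k(A)=n^{-1}\#\{i:T_i\in A,\ Z_i\in B_k\},\qquad k=0,\dots,K.$$
Their sum $\mathbb G_n$ is the empirical measure of the $T_i$. The binned MLE $(\hat F_1,\dots,\hat F_K)$ maximizes
$$l_n(F)=\sum_{k=1}^K\int\log F_k\,dV_k+\int\log\Big(1-\sum_{k=1}^KF_k\Big)dV_0\tag{2.1}$$
over nonnegative, nondecreasing, right-continuous $F_k$ with sum at most one. Lowering $F_k$ between the atoms of $V_k$ does not decrease $l_n$. We therefore take $\hat F_k$ to be a step function that starts from zero and jumps only at these atoms. This maximizer exists by compactness and is unique by strict concavity.

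Put $\hat S=1-\sum_k\hat F_k$ and $w_k(z)=K|B_k\cap[0,z]|$, where $|\cdot|$ denotes length. We define
$$\hat F_n(t,z)=\sum_{k=1}^Kw_k(z)\hat F_k(t),\qquad \bar F_n(t,z)=\sum_{k=1}^Kw_k(z)F_{0,k}(t).\tag{2.2}$$
Thus $\bar F_n(t,z)=F_0(t,z)$ if $Kz$ is an integer, and both functions in (2.2) are linear in $z$ between these points.

To characterize the estimator, let $\nu$ be a measure consisting of finitely many atoms and let $\Gamma$ be a finite measure on the same interval. Let $\lambda\geq0$ be a nondecreasing right-continuous step function that jumps only at atoms of $\nu$. Its maximal intervals of constancy are called *blocks*. We call $\lambda$ a *fit of $\nu$ with clock $\Gamma$* if for each block $[a,b)$
$$\nu[a,v)\ge\lambda(a)\Gamma[a,v)\quad\text{for }a<v\le b,\text{ with equality for }v=b.\tag{2.3}$$
By monotonicity of $\lambda$ this implies, for $u\in[a,b)$,
$$\nu[a,v)\ge\lambda(u)\Gamma[a,v)\ \text{ for all }v>a,\qquad \nu[v,b)\le\lambda(u)\Gamma[v,b)\ \text{ for all }v<b.\tag{2.4}$$
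It also implies, for right-continuous step functions $\chi$ that are nonincreasing on $[a,b)$,
$$\int_{[a,b)}\chi\,(d\nu-\lambda\,d\Gamma)\ge0.\tag{2.5}$$
If $\Gamma$ charges every final segment of the interval, a fit is obtained by maximizing $\int\log\lambda\,d\nu-\int\lambda\,d\Gamma$. If $\Gamma$ is Lebesgue measure, the fit is the Grenander estimator, that is, the slope of the greatest convex minorant of the distribution function of $\nu$.

The next lemma says that the components of the MLE are fits with one common clock. It is a reformulation of Proposition 2.6 in Groeneboom et al. (2008a).

**Lemma 2.1.** *The measure $d\hat\Gamma=dV_0/\hat S$ has mass at most one. Make it a probability measure by placing the remaining mass at $\infty$, which is counted in the last block. Then each $\hat F_k$ is a fit of $V_k$ with clock $\hat\Gamma$. Moreover,*
$$\mathbb G_n[0,t)-\hat\Gamma[0,t)=\sum_{k=1}^K\Big\{V_k[0,t)-\int_{[0,t)}\hat F_k\,d\hat\Gamma\Big\},\tag{2.6}$$
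*and all terms in this sum are nonnegative.*

**Proof:** Multiply all components by $1-\eta$ and add $\eta1_{[t,\infty)}$ to the $k$th. Differentiating $l_n$ at $\eta=0$ gives
$$\int_{[t,\infty)}\frac{dV_k}{\hat F_k}+\int_{[0,t)}\frac{dV_0}{\hat S}\le1.$$
Equality holds if $\hat F_k$ jumps at $t$, since small negative $\eta$ are then allowed. Large $t$ gives the first claim. Subtracting the equality at one jump from the inequality at a later point gives (2.3). Finally, (2.6) follows from $\sum_k\hat F_k\,d\hat\Gamma=d\hat\Gamma-dV_0$, and its terms are nonnegative by (2.3). $\square$

## 3 Consistency of $\hat F_n$

We use the following conditions.

- $(F.1)$ The density $f_0$ vanishes outside $[0,M]\times[0,1]$ and is continuous on this set.
- $(G.1)$ The distribution function $G$ has a density $g$ that is positive on $(0,M)$.

The letter $C$ denotes constants that do not depend on $n$, $K$ or $k$ and may change from line to line.

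**Lemma 3.1.** *For all $n$ and $K$,*
$$\mathrm E\int\Big(\sum_{k=1}^K|\hat F_k-F_{0,k}|\Big)^2dG\le C\sqrt{K/n}.$$

**Proof:** Put $p_k=F_{0,k}$ and $\hat p_k=\hat F_k$ for $k\ge1$. Put $p_0=S_0$, $\hat p_0=\hat S$ and $q_k=\hat p_k/(\hat p_k+p_k)$. We start from the basic inequality for convex models (see van de Geer 2000). Differentiating $l_n$ in the direction of the truth gives $\sum_{k\ge0}\int p_k/\hat p_k\,dV_k\le1$. By Jensen's inequality, $\sum_k\int2q_k\,dV_k\ge1$. On the other hand,
$$\sum_k\int2q_kp_k\,dG=1-\frac12\sum_k\int\frac{(\hat p_k-p_k)^2}{\hat p_k+p_k}\,dG.$$
Together with the Cauchy–Schwarz inequality this gives
$$\int\Big(\sum_k|\hat p_k-p_k|\Big)^2dG\le8\sum_k\int q_k\,d(V_k-\mathrm EV_k).\tag{3.1}$$

Let $\pi_k=\sup p_k$, so that $\sum_k\pi_k\le2$. Consider the intervals $A_{k,j}=\{2^{-j-1}\pi_k<p_k\le2^{-j}\pi_k\}$, $j\geq0$. The expression $q_k+\frac14\log p_k$ is nondecreasing in both $\hat p_k$ and $p_k$, and hence monotone in $t$. So $q_k$ has variation at most 2 on $A_{k,j}$. Integration by parts bounds the integral over $A_{k,j}$ in (3.1) by $3\sup_J|(V_k-\mathrm EV_k)(J)|$, where $J$ runs over subintervals of $A_{k,j}$. By symmetrization and Doob's inequality, this has expectation at most $C(2^{-j}\pi_k/n)^{1/2}$. Summing over $j$ and $k$ proves the lemma. $\square$

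**Theorem 3.2.** *Assume $(F.1)$ and $(G.1)$. Let $K\to\infty$ and $0<S_0(\tau)<1$. Then*
$$\sup_{t\le\tau,\ z\le1}|\hat F_n(t,z)-F_0(t,z)|\stackrel{\mathcal P}{\longrightarrow}0$$
*if and only if $K/n\to0$. If $K/n\not\to0$, even $\hat S$ fails to be uniformly consistent on $[0,\tau]$.*

**Proof:** Let $K/n\to0$. Since $\|\bar F_n-F_0\|_\infty\le C/K$, Lemma 3.1 shows that $\int\sup_z|\hat F_n-F_0|^2dG\to0$ in probability. By monotonicity in $t$ and uniform continuity of $F_0$, an error larger than $\eta$ at some $t\le\tau$ forces an error larger than $\eta/2$ on a subinterval of $[0,M]$ of fixed length. The $G$-measure of such intervals is bounded away from zero, so uniform consistency follows.

Conversely, suppose that $K/n$ stays away from zero along a subsequence. Let $Q_n$ be the number of $k\ge1$ for which $V_k$ has exactly one atom and this atom lies in $[0,\tau)$. Then
$$\mathrm EQ_n/n\ge P(T<\tau,Z>0)(1-C/K)^{n-1},$$
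which stays away from zero along the subsequence. For a bin of this kind, with atom $T_i$, we have $\hat F_k=1/(n\hat\Gamma[T_i,\infty])\ge1/n$ on $[T_i,\infty]$. Its term in (2.6) at $t=\tau$ is therefore at least $\hat\Gamma[\tau,\infty]/n$, so
$$\mathbb G_n[0,\tau)-\hat\Gamma[0,\tau)\ge\big(1-\hat\Gamma[0,\tau)\big)\,Q_n/n .$$
If $\hat S$ were uniformly consistent on $[0,\tau]$, then $\hat\Gamma[0,\tau)\to G(\tau)<1$ in probability. This would give $Q_n/n\to0$ in probability, and hence in mean, a contradiction. $\square$

## 4 Asymptotic distribution of $\hat F_n$

Fix $t_0\in(0,M)$. We add the following conditions.

- $(F.2)$ For some neighborhood $U$ of $t_0$, $f_0$ is positive and $\partial_1f_0$ is continuous on $U\times[0,1]$.
- $(G.2)$ The density $g$ is continuously differentiable near $t_0$.
- $(C.1)$ $K\to\infty$ and $K/n\to0$.

The limit is expressed in terms of a standard two-sided Brownian motion $\mathbb W$. Let $u+\zeta(u)$ be the slope at $u$ of the greatest convex minorant of $v\mapsto\mathbb W(v)+v^2/2$ (see Groeneboom 1989). Let $I$ be the maximal interval around zero on which this minorant is linear. A time shift changes the parabola by an affine function only, so $\zeta$ and the pattern of linear pieces are stationary. Define
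$$R(v)=\mathrm E\,\frac{1_{\{v\in I\}}}{|I|},\qquad m_2=\int v^2R(v)\,dv.$$
The model enters through $\bar S=S_0(t_0)$ and the functions
$$\alpha_0(y)=\partial_2F_0(t_0,y),\qquad\alpha_1(y)=\frac{f_0(t_0,y)}{g(t_0)},\qquad\alpha_2(y)=\frac{\partial_1f_0(t_0,y)}{g(t_0)^2}-\frac{f_0(t_0,y)g'(t_0)}{g(t_0)^3}.$$
With these we put
$$s=\Big(\frac{\alpha_0}{\alpha_1^2}\Big)^{1/3},\qquad\gamma=\frac{m_2}{2}s^2\Big(\alpha_2-\frac{2\alpha_1^2}{\alpha_0}\Big),\qquad R_z(v)=\int_0^z\frac{\alpha_0(y)}{s(y)}R\Big(\frac v{s(y)}\Big)dy.$$

**Lemma 4.1.** *The function $R$ is a symmetric probability density with a nonnegative Fourier transform. The equation*
$$\bar S\psi_z+R_1*\psi_z=R_z\tag{4.1}$$
*has a unique solution in $L_2$. This solution is symmetric and $\int\psi_z=F_0(t_0,z)$. The functions $R$, $R_z$ and $\psi_z$, multiplied by any polynomial, belong to $L_1\cap L_2$.*

The proof is given in Appendix B. Our main result is the following.

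**Theorem 4.2.** *Assume $(F.1)$, $(F.2)$, $(G.1)$, $(G.2)$ and $(C.1)$. For each $z\in(0,1]$,*
$$\hat F_n(t_0,z)-\bar F_n(t_0,z)=(K/n)^{2/3}\{\beta(z)+o_p(1)\}+n^{-1/3}K^{-1/6}N_n,$$
*where $N_n\leadsto\mathcal N(0,\sigma^2(z))$ and*
$$\beta(z)=\int_0^z\gamma(y)\,dy-F_0(t_0,z)\int_0^1\gamma(y)\,dy,$$
$$\sigma^2(z)=\int_0^1\{\alpha_0(y)\alpha_1(y)\}^{2/3}\,\mathrm{Var}\Big(1_{\{y\le z\}}\zeta(0)-\int\psi_z(u)\,\zeta\Big(\frac u{s(y)}\Big)du\Big)dy+\bar S\int\psi_z^2\ >0.$$

Since $\alpha_0$ is continuous, $\bar F_n(t_0,z)-F_0(t_0,z)=o(1/K)$. If $\alpha_0$ is Lipschitz, this difference is $O(K^{-2})$. Theorem 4.2 therefore gives three regimes.

**Corollary 4.3.** *Under the same conditions:*

*(i) If $K=o(n^{2/5})$, then $n^{1/3}K^{1/6}\{\hat F_n(t_0,z)-\bar F_n(t_0,z)\}\leadsto\mathcal N(0,\sigma^2(z))$. Here $\bar F_n$ can be replaced by $F_0$ if $Kz$ is an integer, as for the marginal $z=1$, or if $\alpha_0$ is Lipschitz and $K/n^{2/11}\to\infty$.*

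*(ii) If $K\sim c_1n^{2/5}$ with $c_1>0$, then $n^{2/5}\{\hat F_n(t_0,z)-F_0(t_0,z)\}\leadsto\mathcal N\big(c_1^{2/3}\beta(z),\,c_1^{-1/3}\sigma^2(z)\big)$.*

*(iii) If $K/n^{2/5}\to\infty$, then $(n/K)^{2/3}\{\hat F_n(t_0,z)-F_0(t_0,z)\}\stackrel{\mathcal P}{\longrightarrow}\beta(z)$.*

To prove the theorem, we compare the MLE with the fits that use the true clock $G$. After Poissonization these are independent. We first show that the error of the clock $\hat\Gamma$ is small relative to the noise in a single bin. We then show that the bins respond linearly to this error, and finally solve the resulting convolution equation.

**Local coordinates.** Put
$$h=(K/n)^{1/3},\qquad\varepsilon=h+K^{-1/2},\qquad\rho=h^{-3/4},\qquad\mathcal W=[-\rho,\rho].$$
Then $\varepsilon\to0$, $hK^{-1/2}\le\varepsilon^2$ and $\rho^{-3}\le\varepsilon^2$. From now on we regard $F_{0,k}$, $\hat F_k$, $S_0$ and $\hat S$ as functions of $x=G(t)-G(t_0)$, and we use the local variable $u=x/h$.

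Let $\mu_k=KF_{0,k}$. There are $c,\delta>0$ such that $\mu_k,\mu_k',S_0\ge c$ on $[-2\delta,2\delta]$. On this interval the $\mu_k$ form a relatively compact subset of $C^2$. If $k/K\to y$, then $\mu_k^{(j)}(0)\to\alpha_j(y)$ for $j=0,1,2$.

An observation falls in the window $\mathcal W$ with probability $p=2h\rho\to0$. The total variation distance between the binomial$(n,p)$ and Poisson$(np)$ distributions is at most $p$ (Barbour and Hall 1984). So we can construct a Poisson process, with intensity $n$ times the law of $(T,Z)$, that coincides with the sample on $\mathcal W$ with probability tending to one. Events of vanishing probability will be discarded without further mention.

On $\mathcal J=[-\delta/h,\delta/h)$, let $\nu_k$ give mass $h^2$ to each Poisson point with mark in $B_k$, for $k\ge1$. Let $\tilde\Gamma$ give mass $1/(nhS_0(hu))$ to each Poisson point $u\in\mathcal W$ with $Z=0$, and let it be Lebesgue measure on $\mathcal J\setminus\mathcal W$. Write
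$$d\nu_k=\mu_k(hu)\,du+h\,dW_k,\qquad d\tilde\Gamma=du+h\,d\tilde D,\qquad\tilde D=K^{-1/2}W_0.$$
Then $W_0,\dots,W_K$ are independent compensated Poisson measures with jumps of size $O(h)$. The variance per unit length is $1_{\mathcal W}(u)/S_0(hu)$ for $W_0$ and $\mu_k(hu)$ for $W_k$. With $J$ running over the subintervals of $\mathcal J$ that contain $u$, put
$$L_k(u)=1+\sup_J\frac{|W_k(J)|}{1\vee|J|},\qquad H(u)=1+\sup_J\frac{|W_0(J)|}{|J|^{1/4}\vee|J|},\qquad L_k=L_k(0).$$
Doob's inequality, applied to dyadic ranges of $|J|$, gives $\mathrm EL_k(u)^q\le C_q$ for every $q$, and $\mathrm EH(u)^2\le C$.

For each bin we consider three functions:

- $\lambda_k^0$, the fit of $\nu_k$ with Lebesgue measure as clock;
- $\tilde\lambda_k$, the fit of $\nu_k$ with clock $\tilde\Gamma$;
- $\hat\lambda_k(u)=K\hat F_k(hu)$, the rescaled MLE.

Let $\xi_k^0(u)=\{\lambda_k^0(u)-\mu_k(hu)\}/h$, let $I_k^0(u)$ be the block containing $u$, and let $\Xi_z^0=K^{-1}\sum_kw_k(z)\xi_k^0$. The same notation with a tilde or a hat refers to the other two functions. The quantity of interest is
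$$\hat F_n(t_0,z)-\bar F_n(t_0,z)=h\,\hat\Xi_z(0).$$

By Lemma 2.1, $\hat\lambda_k$ is a fit of a measure that equals $\nu_k$ on $\mathcal W$. On $\mathcal W$ its clock is
$$\frac{S_0}{\hat S}\,d\tilde\Gamma=(1+h\varphi)\,d\tilde\Gamma=du+h\,d\hat D,\qquad\varphi(u)=\frac{\hat\Xi_1(u)}{\hat S(hu)}1_{\mathcal W}(u),\qquad d\hat D=d\tilde D+\varphi\,d\tilde\Gamma.\tag{4.2}$$
We measure the size of $\varphi$ by $\mathcal E(r)=\int_{[-r,r]}\varphi^2\,d\tilde\Gamma$.

The first lemma concerns one bin. Let $d_k(u)$ be the distance from $u$ to the nearest endpoint of $I_k^0(u)$.

**Lemma 4.4.** *Uniformly in $k$ and $u\in\mathcal W$:*

*(a) $|\xi_k^0(u)|+|I_k^0(u)|\le CL_k(u)$;*

*(b) $P(d_k(u)\le r)\le Cr$ for all $r>0$;*

*(c) $\mathrm E\xi_k^0(u)=h\{\gamma(k/K)+o(1)\}$.*

*Moreover, if $k/K\to y$ and $u$ is fixed:*

*(d) $I_k^0(u)\leadsto u+s(y)I$, and the finite-dimensional distributions of $\xi_k^0$ converge to those of $\{\alpha_0(y)\alpha_1(y)\}^{1/3}\zeta(\cdot/s(y))$;*

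*(e) if $|\hat\xi_k(u)|+|\hat I_k(u)|=O_p(1)$ and $\sup_{J\subset[-r,r]}|\hat D(J)|=o_p(1)$ for each $r$, then the endpoints of $\hat I_k(u)$ and $I_k^0(u)$ differ by $o_p(1)$.*

The second lemma allows us to work inside the window. Here and below, factors $O_p(\cdot)$ do not depend on $k$, $r$ or $J$.

**Lemma 4.5.** *We have $\sup_{u\in\mathcal W}|\hat S(hu)-\bar S|=o_p(1)$ and $\mathcal E(\rho)=O_p(\rho^2)$. There is a random set $\mathcal G$ of "good" bins, with $\max_kP(k\notin\mathcal G)\to0$, that has the following properties. For $k\in\mathcal G$ we have $L_k\le\rho^{1/2}$ and $\sup_{\mathcal W}|\hat\lambda_k-\mu_k(0)|\le Ch^{1/4}$, and $\hat I_k(u)\subset\mathcal W$ whenever $|u|\le\rho/2$. Furthermore,*
$$K^{-1}\sum_{k\notin\mathcal G}\sup_{\mathcal W}\big(|\xi_k^0|+|\tilde\xi_k|+|\hat\xi_k|\big)=O_p(h^2).\tag{4.3}$$

The third lemma is the main step. It shows that $\hat\Xi_1$ is of order $\varepsilon$, although each $\hat\xi_k$ is of order one.

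**Lemma 4.6.** *We have $\mathcal E(r)\le O_p(\varepsilon^2)r^5$ for all $r\geq1$. For $1\le r\le\rho/4$ and $k\in\mathcal G$,*
$$\int_{-r}^r\hat\Xi_1^2\,du\le O_p(\varepsilon^2)\,r^5,\qquad\sup_{|u|\le r}\big(|\hat\xi_k(u)|+|\hat I_k(u)|\big)\le O_p(1)(L_k+r).$$

The last lemma gives the linear response.

**Lemma 4.7.** *Define $dD=d\tilde D+\bar S^{-1}\hat\Xi_1(u)1_{\{|u|\le\rho/4\}}du$. For fixed $u$ and $z$,*
$$\hat\Xi_z(u)=\Xi_z^0(u)-(R_z*D)(u)+o_p(\varepsilon).$$

Lemma 4.4 is proved in Appendix B and the other three in Appendix A.

**Proof of Theorem 4.2:** In this proof we set $\hat\Xi_1$ and $\Xi_1^0$ equal to zero outside $[-\rho/4,\rho/4]$. Let $\omega=\hat\Xi_1-\Xi_1^0+R_1*D$. By the definition of $D$,
$$\bar S\,dD+(R_1*D)\,du=\bar S\,d\tilde D+(\Xi_1^0+\omega)\,du.$$
We integrate $\psi_z$ against both sides. Equation (4.1) holds almost everywhere, and hence almost surely at the atoms of $D$. Using symmetry, we obtain
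$$(R_z*D)(0)=\bar S\int\psi_z\,d\tilde D+\int\psi_z(\Xi_1^0+\omega)\,du.\tag{4.4}$$

We claim that $\int\psi_z\omega\,du=o_p(\varepsilon)$. Let $\|f\|_*$ be the $L_2$-norm of $(1+|u|)^{-3}f(u)$. Lemma 4.6 gives $\|\hat\Xi_1\|_*=O_p(\varepsilon)$. The same holds for $R_1*\hat\Xi_1$, because
$$\|R_1*f\|_*\le\|f\|_*\int(1+|v|)^3R_1(v)\,dv.$$
Also, $\mathrm E\,\Xi_1^0(u)^2\le C\varepsilon^2$ by independence and Lemma 4.4(a,c), and $\mathrm E(R_1*\tilde D)(u)^2\le C\|R_1\|_2^2/K$. Hence $\|\omega\|_*=O_p(\varepsilon)$.

Since $(1+|u|)^3\psi_z$ can be approximated in $L_2$ by bounded functions with compact support, it now suffices to show that $\int_{-r}^r|\omega|\,du=o_p(\varepsilon)$ for fixed $r$. By Lemma 4.7 and Fubini's theorem, the Lebesgue measure of $\{|u|\le r:|\omega(u)|>\eta\varepsilon\}$ tends to zero in probability for each $\eta>0$. The Cauchy–Schwarz inequality on this set proves the claim.

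Combining (4.4) with Lemma 4.7 at $u=0$ gives
$$\hat\Xi_z(0)=\frac1K\sum_{k=1}^KU_k-\frac{\bar S}{\sqrt K}\int\psi_z\,dW_0+o_p(\varepsilon),\qquad U_k=w_k(z)\xi_k^0(0)-\int_{-\rho/4}^{\rho/4}\psi_z\,\xi_k^0\,du.$$
The $U_k$ are independent of each other and of $W_0$, and they have bounded third absolute moments. By Lemma 4.4(c) and $\int\psi_z=F_0(t_0,z)$,
$$K^{-1}\sum_k\mathrm EU_k=h\{\beta(z)+o(1)\}.$$
By Lemma 4.4(a,d) and dominated convergence, $K^{-1}\sum_k\mathrm{Var}\,U_k$ converges to the first term of $\sigma^2(z)$. Lyapunov's theorem therefore applies to $K^{-1/2}\sum_k(U_k-\mathrm EU_k)$.

Finally, $\bar S\int\psi_z\,dW_0\leadsto\mathcal N(0,\bar S\int\psi_z^2)$, as is seen by approximating $\psi_z$ in $L_2$ by step functions. This variance is positive because $\int\psi_z>0$. Multiplying by $h$ proves the theorem, since $h^2=(K/n)^{2/3}$ and $hK^{-1/2}=n^{-1/3}K^{-1/6}$. $\square$

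## 5 Discussion

The bias and variance in Theorem 4.2 are of orders $h^2$ and $1/(nh)$, as for a kernel estimator with bandwidth $h=(K/n)^{1/3}$. The number of bins for the *mark* thus acts as a bandwidth for *time*. Each component is a step function with steps of length about $h$, and summing components with different jump points smooths the result. Unlike a kernel plug-in estimator, $\hat F_n$ gives nonnegative mass to every rectangle at every sample size.

For the marginal distribution, $\beta(1)=\bar S\int_0^1\gamma$. In the simulation example of Groeneboom et al. (2012a), $f_0(x,y)=x+y$ and $g(t)=2t$. All our conditions hold at every $t_0\in(0,1)$. Here $\alpha_2(y)=-y/(4t_0^3)$, so $\beta(1)<0$. This agrees in sign with the negative bias of the unbinned MLE noted by Maathuis and Wellner (2008).

The marks need not carry any information. If independent uniform marks are attached artificially to ordinary current status data, the binned MLE with $K\sim c_1n^{2/5}$ estimates the distribution function of $X$ at rate $n^{2/5}$. This does not contradict the local minimax bound $n^{1/3}$ of Groeneboom et al. (2008a), which is obtained from nonsmooth alternatives.

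Our distributional results are pointwise in $t_0$ and concern deterministic $K$. We have not treated a data-driven choice of $K$, or interval censoring with several inspection times.

## A Technical lemmas and proofs

We start with two deterministic consequences of (2.4). In both, $\lambda$ is a fit of $\nu$ with clock $\Gamma$. We assume that on an interval $\mathcal I$ containing all the intervals mentioned,
$$d\nu=\mu(hv)\,dv+h\,dW,\qquad d\Gamma=dv+h\,dQ,\qquad c\le\mu'\le C.$$
We write $\xi(u)=\{\lambda(u)-\mu(hu)\}/h$.

**Lemma A.1.** *Let $[a,b)$ be the block containing $u$, and let $[u-\ell,u+\ell)\subset\mathcal I$. Suppose that $|W(J)|+\lambda(u)|Q(J)|\le c|J|^2/4$ for all intervals $J\subset\mathcal I$ with $u\in J$ and $|J|\ge\ell$. Then $|\xi(u)|+(b-a)\le C_1\ell$, where $C_1$ depends only on the bounds for $\mu'$.*

**Proof:** Apply (2.4) to $J=[a,u+\ell)$ and $J'=[u-\ell,b)$. This gives
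$$-C\ell+\frac c2|J'|+\frac{W(J')-\lambda(u)Q(J')}{|J'|}\le\xi(u)\le C\ell-\frac c2|J|+\frac{W(J)-\lambda(u)Q(J)}{|J|}.\tag{A.1}$$
Under the hypothesis, $-C\ell+c|J'|/4\le\xi(u)\le C\ell-c|J|/4$. Since $b-a\le|J|+|J'|$, the lemma follows. $\square$

**Lemma A.2.** *Let $\lambda^0$ be a fit, with Lebesgue measure as clock, of a measure equal to $\nu$ on $\mathcal I$, and let $\xi^0$ be its error. Let $[a,b)$ and $[a',b')$ be the blocks of $\lambda^0$ and $\lambda$ that contain $u$. Then*
$$\lambda(u)\frac{Q[a',b)}{b-a'}\le\xi^0(u)-\xi(u)\le\lambda(u)\frac{Q[a,b')}{b'-a}.$$
*Both intervals contain $u$ and have length at least $\min(u-a,b-u)$.*

**Proof:** By (2.4), $\lambda^0(u)(b'-a)\le\nu[a,b')\le\lambda(u)\Gamma[a,b')$. The reverse inequalities hold for $[a',b)$. $\square$

Both $\lambda_k^0$ and $\tilde\lambda_k$ integrate to $\nu_k(\mathcal J)$ against their clocks, and these clocks equal Lebesgue measure to the right of $\mathcal W$. Hence, for any $u\in\mathcal W$,
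$$\sup_{\mathcal W}(\lambda_k^0+\tilde\lambda_k)\le C\{1+hL_k(u)\}.\tag{A.2}$$
Now take for $\ell$ in Lemma A.1 a large multiple of $L_k(u)$, or of $L_k(u)H(u)$. This gives
$$|\xi_k^0(u)|+|I_k^0(u)|\le CL_k(u),\qquad|\tilde\xi_k(u)|\le CL_k(u)H(u),\qquad u\in\mathcal W.\tag{A.3}$$
If $[u-\ell,u+\ell)\not\subset\mathcal J$, then $1/h\le C\ell$ and (A.3) follows directly from (A.2). In particular, Lemma 4.4(a) holds.

**Lemma A.3.** *For $1\le r\le\rho$, $\int_{-r}^r\tilde\Xi_1^2\,du\le O_p(\varepsilon^2)r^2$.*

**Proof:** By Lemma A.2, (A.2) and (A.3), we have $|\tilde\xi_k(u)-\xi_k^0(u)|\le CH(u)\eta_k$, where
$$\eta_k=L_k(u)\min\big\{1,\ K^{-1/2}(1+d_k(u)^{-3/4})\big\}.$$
The $\eta_k$ are independent of each other and of $H(u)$, and $\mathrm E\eta_k^2\le C$. By Lemma 4.4(b) and Hölder's inequality, $\mathrm E\eta_k\le CK^{-1/2}$. So $\mathrm E\{\tilde\Xi_1(u)-\Xi_1^0(u)\}^2\le C/K$. With Lemma 4.4(a,c) this gives $\mathrm E\,\tilde\Xi_1(u)^2\le C\varepsilon^2$. Hence $\int_{\mathcal W}(1+|u|)^{-2}\tilde\Xi_1^2\,du=O_p(\varepsilon^2)$, which implies the lemma. $\square$

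We will need to pass between $du$ and $d\tilde\Gamma$. Suppose that on $[-r,r]$, with $r\ge1$, the function $f(u)+Cu$ is nondecreasing and $|f|\le O_p(1)r$. Then $f^j$ has variation at most $O_p(1)r^j$ for $j=1,2$. Recall that $d\tilde\Gamma-du=hK^{-1/2}dW_0$ and $hK^{-1/2}\le\varepsilon^2$. Integration by parts gives
$$\Big|\int_Jf^j\,(d\tilde\Gamma-du)\Big|\le O_p(\varepsilon^2)\,r^{j+1},\qquad J\subset[-r,r],\quad j=1,2.\tag{A.4}$$

**Proof of Lemma 4.5:** We work in the variable $x$. The inspection times are then uniform on an interval of length one, and the point $\infty$ becomes its right endpoint.

Lemma 3.1 gives $\int(\hat S-S_0)^2dx=O_p(h^{3/2})$. By monotonicity, $\hat S\to S_0$ uniformly on $[-\delta,\delta]$ in probability, so we may assume that $\hat S\ge c/2$ for $x\le\delta$. Integrals against $V_0-\mathrm EV_0$ are $O_p(n^{-1/2})$, uniformly over functions with a fixed bound on supremum and variation. Since $n^{-1/2}\le h^{3/2}$,
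$$\mathcal E(\rho)\le Ch^{-3}\int(\hat S-S_0)^2\,dV_0=O_p(h^{-3/2})=O_p(\rho^2).$$
In the same way, the distribution function of $\hat\Gamma$ is within $O_p(h^{3/4})$ of the uniform distribution function for $x\le\delta$. By (2.6), it exceeds the latter by at most $O_p(n^{-1/2})$ everywhere. With $\eta=h^{2/3}$ we may therefore assume that
$$\hat\Gamma(J)\ge|J|-\eta\ \text{ if }\sup J\le\delta,\qquad\hat\Gamma(J)\le|J|+\eta\ \text{ if }\inf J\le\delta.$$

Call $k$ good if $L_k\le\rho^{1/2}$ and $\sup_J|KV_k(J)-\int_J\mu_k\,dx|\le\eta$. By $(F.1)$, the expected number of atoms of $V_k$ is at most $Ch^{-3}$. Conditioning on this number and using the Dvoretzky–Kiefer–Wolfowitz inequality shows that the supremum has $L_q$-norm $O(h^{3/2})$ for every $q$. Hence $P(k\notin\mathcal G)=O(h^q)$ for every $q$, uniformly in $k$.

Let $k$ be good, $|x|\le\delta/2$ and $\ell=h^{1/3}$, and let $[a,b)$ be the block of $\hat F_k$ that contains $x$. Applying (2.4) to $[a,x+\ell)$ and $[x-\ell,b)$ gives
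$$\frac{\mu_k(x-\ell)-\ell}{1+\ell}\le K\hat F_k(x)\le\frac{\mu_k(x+\ell)+\ell}{1-\ell}.$$
So $|K\hat F_k-\mu_k|\le Ch^{1/3}$ on $[-\delta/2,\delta/2]$. Since $\mu_k'\ge c$, the blocks that meet the window $|x|\le h^{1/4}$ have length $O(h^{1/3})=o(h^{1/4})$. This proves the claims on good bins.

For arbitrary $k$, we have $K\hat F_k(\delta/2)\,\hat\Gamma[\delta/2,\delta)\le K\int dV_k$, and the right side has bounded moments. With (A.2) and the Cauchy–Schwarz inequality, this gives (4.3). $\square$

**Proof of Lemma 4.6:** We bound $\mathcal E(r)$ by its increase over a slightly larger interval. This is the hole-filling device of Widman (1971) from elliptic regularity theory.

Let $\theta\in(0,1)$ be a constant, to be chosen in step 3. Let $C_2\geq1$ be large and $\kappa\in(0,1)$ be small, depending on $\theta$. Define
$$r_k=C_2L_k,\qquad A=\Big(\frac1{\theta K}\sum_{k=1}^Kr_k^5\Big)^{1/5},\qquad r_*=\min\{r\ge A:\ \mathcal E(r')\le\kappa^2r'^3\text{ for all }r'\ge r\}.$$
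Then $1\le A=O_p(1)$. By Lemma 4.5 we may assume that $r_*\le\rho/4$ and that $r_k\le\rho/4$ for $k\in\mathcal G$. We may also assume that $K^{-1/2}H(0)\le\kappa$.

*Step 1: localization.* Let $k\in\mathcal G$, $r_*\vee r_k\le r\le\rho/4$ and $|u|\le2r$. Put $\vartheta=1\wedge\{c\theta/(2C_1)\}$. An interval $J\ni u$ with $|J|\ge\vartheta r$ lies in $[-r',r']$, where $r'=3|J|/\vartheta\ge r$. Therefore
$$|W_k(J)|\le2r'^2/C_2,\qquad|\tilde D(J)|\le2\kappa r',\qquad|\hat D(J)-\tilde D(J)|\le\{\mathcal E(r')\tilde\Gamma[-r',r']\}^{1/2}\le2\kappa r'^2.$$
For good $k$, both $\hat\lambda_k$ and $\tilde\lambda_k$ are bounded by a constant on $\mathcal W$. So for suitable $C_2$ and $\kappa$, Lemma A.1 applies with $\ell=\vartheta r$. It gives
$$|\hat\xi_k(u)|+|\hat I_k(u)|\le c\theta r/2,\qquad|\tilde\xi_k(u)|\le c\theta r/2,\qquad|u|\le2r.\tag{A.5}$$

*Step 2: an inequality for one bin.* For the same $k$ and $r$, let $\hat\tau$ and $\tilde\tau$ be $\hat\lambda_k$ and $\tilde\lambda_k$, truncated to the range
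$$\big[\mu_k(-h(1+\theta/2)r),\ \mu_k(h(1+\theta/2)r)\big].$$
By (A.5), the truncation has no effect on $[-r,r]$, and $\hat\tau=\tilde\tau$ for $|u|\ge(1+\theta)r$. The function $\chi=(\hat\tau-\tilde\tau)/(h\hat\tau)$ is nonincreasing on the blocks of $\hat\lambda_k$ and nondecreasing on those of $\tilde\lambda_k$. By (2.5) and (4.2),
$$\int\chi\hat\lambda_k(1+h\varphi)\,d\tilde\Gamma\le\int\chi\,d\nu_k\le\int\chi\tilde\lambda_k\,d\tilde\Gamma.$$
Hence
$$\int\chi\,(\hat\xi_k-\tilde\xi_k+\hat\lambda_k\varphi)\,d\tilde\Gamma\le0.$$
On $[-r,r]$ the integrand is at least $(\hat\xi_k-\tilde\xi_k)\varphi$. Everywhere it is at least $c\chi^2-C|\chi\varphi|\ge-C_3\varphi^2$, where $C_3$ does not depend on $\theta$. It vanishes for $|u|\ge(1+\theta)r$.

Using this with $r\vee r_k$ in place of $r$, we find, for all $k\in\mathcal G$ and all $r\in[r_*,\rho/4]$,
$$\int_{[-r,r]}(\hat\xi_k-\tilde\xi_k)\varphi\,d\tilde\Gamma\le C_3\big\{\mathcal E\big((1+\theta)(r\vee r_k)\big)-\mathcal E(r)\big\}.\tag{A.6}$$

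*Step 3: summing over the bins.* Let $r\in[r_*,\rho/4]$. By (A.5) and (4.3), $|\tilde\Xi_1|\le O_p(1)r$ on $[-r,r]$. Lemma A.3 and (A.4) then give $\int_{[-r,r]}\tilde\Xi_1^2\,d\tilde\Gamma\le O_p(\varepsilon^2)r^3$. Furthermore, $\hat\Xi_1\varphi=\hat S\varphi^2\ge c\varphi^2/2$. By (4.3),
$$\frac1K\sum_{k\in\mathcal G}(\hat\xi_k-\tilde\xi_k)\varphi\ge\frac c4\varphi^2-C\,\tilde\Xi_1^2-O_p(h^4).$$
Sum (A.6) over $\mathcal G$, divide by $K$, and extend the sum on the right to all $k$. With $\varrho=C_3/(C_3+c/4)<1$, this yields
$$\mathcal E(r)\le\frac\varrho K\sum_{k=1}^K\mathcal E\big((1+\theta)(r\vee r_k)\big)+O_p(\varepsilon^2)\,r^3.\tag{A.7}$$
Since $\varrho$ does not depend on $\theta$, we can fix $\theta$ so that $\varrho(1+\theta)^6<1$.

*Step 4: solving the recursion.* Let $e(r)=\varepsilon^2r^3+\rho^{-3}r^5$ and $\Theta=\sup_{r\ge r_*}\mathcal E(r)/e(r)$, which is finite. For $r\ge A$,
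$$\frac1K\sum_ke\big((1+\theta)(r\vee r_k)\big)\le(1+\theta)^5e(r)\,\frac1K\sum_k\Big(1+\frac{r_k^5}{A^5}\Big)=(1+\theta)^6e(r).$$
For $r>\rho/4$ we have $\mathcal E(r)/e(r)\le\mathcal E(\rho)/e(\rho/4)=O_p(1)$. So (A.7) gives $\Theta\le\varrho(1+\theta)^6\Theta+O_p(1)$, and hence $\Theta=O_p(1)$.

In particular, with probability tending to one,
$$\mathcal E(r_*)\le\Theta(\varepsilon^2+1/\rho)r_*^3\le\kappa^2(r_*/2)^3.$$
By minimality of $r_*$, this forces $r_*=A$. Thus $\mathcal E(r)\le\Theta e(r\vee A)\le O_p(\varepsilon^2)r^5$ for all $r\ge1$. The bound for a single bin follows from (A.5), applied with $r\vee A\vee r_k$. Together with (4.3) it gives $|\hat\Xi_1|\le O_p(1)r$ on $[-r,r]$. Since $|\hat\Xi_1|\le|\varphi|$ on $\mathcal W$, (A.4) now gives the bound on $\int_{-r}^r\hat\Xi_1^2\,du$. $\square$

**Proof of Lemma 4.7:** We first record three properties of $\hat D$ and $D$.

(P1) For intervals $J\ni u$, $|\hat D(J)|+|D(J)|\le O_p(\varepsilon)(|J|^{1/8}+|J|^3)$. This follows from Lemma 4.6, the Cauchy–Schwarz inequality and the bound $\tilde\Gamma(J)+|W_0(J)|\le CH(u)(|J|^{1/4}\vee|J|)$.

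(P2) For fixed $r$, $\sup_{J\subset[-r,r]}|\hat D(J)-D(J)|=o_p(\varepsilon)$. Indeed,
$$\hat D(J)-D(J)=\int_J\Big(1-\frac{\hat S}{\bar S}\Big)\varphi\,d\tilde\Gamma+\frac1{\bar S}\int_J\hat\Xi_1\,(d\tilde\Gamma-dv),$$
and Lemmas 4.5 and 4.6 and (A.4) apply.

(P3) On each interval $[-r,r]$, the process $v\mapsto D[-r,v)/\varepsilon$ is asymptotically tight, with continuous limits. For the part $\tilde D/\varepsilon$ this is the functional central limit theorem. The other part is Hölder continuous of order $1/2$, with constant $O_p(1)$, by Lemma 4.6.

Write $I_k=I_k^0(u)$ and
$$\eta_k=\frac1\varepsilon\Big\{1_{\{k\in\mathcal G\}}\big(\xi_k^0(u)-\hat\xi_k(u)\big)-\mu_k(0)\frac{D(I_k)}{|I_k|}\Big\}.$$
By Lemma A.2, (P1) and the bounds on block lengths in Lemmas 4.4(a) and 4.6,
$$|\eta_k|+\frac{|D(I_k)|}{\varepsilon|I_k|}\le O_p(1)\big\{d_k(u)^{-7/8}+L_k^2\big\}.\tag{A.8}$$
By Lemma 4.4(b), the variables in braces are bounded in $L_{9/8}$, and so are uniformly integrable.

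Consider any sequence $k=k_n$ for which $k/K$ converges. The hypotheses of Lemma 4.4(e) hold by Lemma 4.6 and (P1). So the endpoints of both intervals in Lemma A.2 differ from those of $I_k$ by $o_p(1)$. Also $1/|I_k|=O_p(1)$ and $\hat\lambda_k(u)-\mu_k(0)=o_p(1)$. By (P2) and (P3), $\eta_k\to0$ in probability.

Restrict to the event on which the common factor in (A.8) is at most a large constant. On this event, uniform integrability shows that the expectation of $|\eta_k|$ tends to zero uniformly in $k$. Thus $K^{-1}\sum_k|\eta_k|=o_p(1)$, and with (4.3) we obtain
$$\Xi_z^0(u)-\hat\Xi_z(u)=\int\frac{D(J)}{|J|}\,d\Pi_n(J)+o_p(\varepsilon).$$
Here $\Pi_n$ is the measure on intervals $J=[a,b)$, $a<u<b$, that gives mass $w_k(z)\mu_k(0)/K$ to each $I_k$.

By independence and Lemma 4.4(d), $\Pi_n$ converges weakly in probability to
$$\Pi=\int_0^z\alpha_0(y)\,\mathrm{Law}\big(u+s(y)I\big)\,dy.$$
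Weak convergence is uniform over bounded equicontinuous families of integrands. By (P3) we may therefore replace $\Pi_n$ by $\Pi$, at cost $o_p(\varepsilon)$, after multiplying the integrand by a continuous cutoff with compact support in $\{a<u<b\}$. The part removed by the cutoff is an arbitrarily small multiple of $\varepsilon$ in probability. For $\Pi_n$ this follows from (A.8). For $\Pi$ it follows from (P1) and $\mathrm E(|I|^{-7/8}+|I|^2)<\infty$, which is shown in the proof of Lemma 4.1. Finally, Fubini's theorem gives $\int D(J)|J|^{-1}d\Pi(J)=(R_z*D)(u)$. $\square$

## B The Grenander estimator for a single bin

We prove Lemmas 4.4 and 4.1. Lemma 4.4(a) is contained in (A.3). We drop the index $k$ and the argument $y$.

**Proof of Lemma 4.4(d,e):** Almost surely, the path $\sqrt{\alpha_0}\,\mathbb W(v)+\alpha_1v^2/2$ has the following two properties.

First, it has no supporting line at the fixed point $u$, by the law of the iterated logarithm. Second, no line supports it at three points. To see this, take three disjoint closed rational intervals, ordered from left to right. The common supporting line of the first two is determined by the path on them. Given that part of the path, the minimum of the path minus this line over the third interval has a continuous distribution. So this minimum is almost surely not zero.

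Let $\lambda$ be $\lambda^0$ or $\hat\lambda$, with clock $\Gamma$ and error $\xi$. By (2.4), both endpoints of the block containing $u$ minimize $v\mapsto h^{-1}\int_0^v(d\nu-\lambda(u)\,d\Gamma)$ on $\mathcal W$, where we take the left-continuous version. Uniformly on compact sets, this function equals
$$\int_0^vdW+\tfrac12\alpha_1v^2-\{\alpha_1u+\xi(u)\}v+o_p(1).$$
Also, $\int_0^{\cdot}dW\leadsto\sqrt{\alpha_0}\,\mathbb W$.

The endpoints and errors of the fits are tight. In any joint subsequential limit, a line with slope $\alpha_1u+\xi(u)$ supports the path at the limiting endpoints $a\le u\le b$. By the two properties above, $[a,b]$ is then the linear piece of the minorant that contains $u$. Hence the limiting endpoints and error are functions of the path, and they are the same functions for both fits. This proves (e). Applying the argument to finitely many $u$ at once, Brownian scaling and stationarity give (d). $\square$

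The same argument applies to a fit computed on a fixed interval $[-r,r)$.

**Proof of Lemma 4.4(b):** We may assume that $r\le1$. The Poisson points have intensity at most $Ch^{-2}$. By Mecke's formula (Last and Penrose 2018, Theorem 4.1), it suffices to show that an atom added at $v\in[u-1,u+1]$ is a jump of the fit with probability $O(h^2)$.

Let $\mu_\pm=\mu(h(v\pm1))$ and $m=\lfloor ch^{-2}/2\rfloor$. On $(v,v+1]$, enlarge the point process to a homogeneous one with rate $\mu_+/h^2$. On $[v-1,v)$, thin it to rate $\mu_-/h^2$. The $j$th points of the new processes lie at distances $h^2\Sigma_j/\mu_+$ and $h^2\Sigma_j'/\mu_-$ from $v$. Here $\Sigma$ and $\Sigma'$ are independent random walks with standard exponential steps. Except with probability $O(1/m)$, these distances are at most one for all $j\le m$.

If $v$ is a jump, (2.4) then gives $\Sigma_j/j\le\mu_+/\lambda^0(v)$ and $\Sigma_j'/j\ge\mu_-/\lambda^0(v)$ for $j\le m$. Since $\log(\mu_+/\mu_-)\le C/\sqrt m$, it follows that $U+U'\le C$, where
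$$U=\sqrt m\,\log\max_{j\le m}(\Sigma_j/j),\qquad U'=-\sqrt m\,\log\min_{j\le m}(\Sigma_j'/j).$$
We claim that
$$P(U\le x)\vee P(U'\le x)\le\frac C{\sqrt m}\times\begin{cases}1+x,&x\ge0,\\ e^{x/3},&x<0.\end{cases}\tag{B.1}$$
This suffices, because it gives
$$P(U+U'\le C)\le\sum_{i\in\mathbb Z}P(U\le i+1)P(U'\le C-i)=O(1/m).$$

For $x>\sqrt m$, (B.1) is trivial. For $0\le x\le\sqrt m$, let $p_l=P(\Sigma_j\le je^{x/\sqrt m}\text{ for all }j\le l)$. Sparre Andersen's identity (Feller 1971, section XII.7) states that
$$\sum_{l\ge0}p_lt^l=\exp\Big\{\sum_{j\ge1}\frac{t^j}jP\big(\Sigma_j\le je^{x/\sqrt m}\big)\Big\},\qquad0<t<1.$$
By the Berry–Esseen theorem, the last probability is at most $\frac12+Cj^{-1/2}+Cx\sqrt{j/m}$. Take $l=\lceil m/(1+x)^2\rceil$ and $t=e^{-1/l}$. The right side is then at most $C\sqrt l$, and the left side is at least $lp_l/e$. So $p_m\le p_l\le C(1+x)/\sqrt m$. The proof for $U'$ is the same, with the inequalities reversed.

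For $x<0$, put $c_0=e^{x/\sqrt m}$ in the case of $U$ and $c_0=e^{-x/\sqrt m}$ in the case of $U'$. Dividing the steps by $c_0$ turns the event into the one with $x=0$. The likelihood ratio of the rescaled steps with respect to standard ones is $c_0^me^{(1-c_0)\Sigma_m}$, with $\Sigma'_m$ in place of $\Sigma_m$ for $U'$. On the event with $x=0$ it is at most
$$(c_0e^{1-c_0})^m\le e^{-\min(x^2,|x|)/3}\le Ce^{x/3}.$$
This proves (B.1). $\square$

**Proof of Lemma 4.4(c):** It suffices to consider a sequence with $k/K\to y$. We translate $u$ to zero. Since $hu\to0$, we still have $\mu^{(j)}(0)\to\alpha_j$.

For $r\ge1$, let $\xi^{(r)}$ be the error at zero of the fit computed from the points in $[-r,r)$. It equals $\xi^0(0)$ if $|I^0(0)|<r$. By (A.1) with $\ell=1$, we also have $|\xi^{(r)}|\le CL(0)$. So (a) gives
$$\|\xi^{(r)}-\xi^0(0)\|_{L_2(P)}\le C_qr^{-q}\quad\text{for every }q.\tag{B.2}$$

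*Step 1: a model without bias.* Let
$$\mu_*(x)=\frac{\mu(0)^2}{\mu(0)-\mu'(0)x}.$$
This function has the same value and derivative at zero as $\mu$. Let $P_*$ refer to the Poisson process with $\mu_*$ in place of $\mu$, on $[-\delta'/h,\delta'/h)$ for a small fixed $\delta'$. Both (a) and (B.2) hold under $P_*$.

The intensity under $P_*$ is proportional to $1/(v_*-v)$, with $v_*=\mu(0)/(h\mu'(0))$. The mean measure is therefore invariant under dilations with center $v_*$. Define $\mathrm{gap}(v)=\nu[a,v)-\lambda^0(v)(v-a)$, where $[a,b)$ is the block containing $v$. Then
$$\int_0^1\lambda^0(v)\,dv=\nu[0,1)-\mathrm{gap}(1)+\mathrm{gap}(0).\tag{B.3}$$

For $v\in[0,1]$, let $J_v$ be the image of $[-h^{-1/3},h^{-1/3})$ under the dilation that maps $0$ to $v$. Compute the pair $\big(\lambda^0(v)/\mu_*(hv),\,\mathrm{gap}(v)\big)$ from the points in $J_v$ only. By invariance, its distribution does not depend on $v$. By (a), it agrees with the pair computed from all points, except with probability $O(h^q)$ for every $q$. Both pairs have $L_2$-norm $O(1/h)$.

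Hence, uniformly in $v\in[0,1]$,
$$\mathrm E_*\lambda^0(v)=(1+\eta)\mu_*(hv)+O(h^3),\qquad\mathrm E_*\mathrm{gap}(1)-\mathrm E_*\mathrm{gap}(0)=O(h^3),$$
where $\eta$ does not depend on $v$. Taking expectations in (B.3) gives $\eta=O(h^3)$. Thus $\mathrm E_*\xi^0(0)=O(h^2)$.

*Step 2: reduction to a fixed interval.* Let $\Lambda_r=dP/dP_*$ for the points in $[-r,r)$. Since $|\mu(x)-\mu_*(x)|\le Cx^2$, we have for $1\le r\le h^{-1/3}$
$$\mathrm E_*(\Lambda_r-1)^2=\exp\Big\{h^{-2}\int_{-r}^r\frac{(\mu-\mu_*)^2}{\mu_*}(hv)\,dv\Big\}-1\le Ch^2r^5.$$
With (B.2) this gives $|(\mathrm E-\mathrm E_*)(\xi^{(2r)}-\xi^{(r)})|\le Ch/r$, as long as $2r\le h^{-1/3}$. Sum over successive doublings of a fixed $r$, and use (B.2) for the remainder. With step 1, this yields
$$\big|\mathrm E\xi^0(0)-\mathrm E_*\{\xi^{(r)}(\Lambda_r-1)\}\big|\le Ch/r+o(h).\tag{B.4}$$

*Step 3: the limit.* Put $\varkappa=\frac12(\alpha_2-2\alpha_1^2/\alpha_0)$. Uniformly on $[-r,r]$, $\log(\mu/\mu_*)(hv)=h^2\{\varkappa v^2/\alpha_0+o(1)\}$. So under $P_*$,
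$$\frac{\Lambda_r-1}h=\frac\varkappa{\alpha_0}\int_{-r}^rv^2\,dW+o_p(1).$$
This converges jointly with $\xi^{(r)}$, and the product is bounded in $L_{3/2}$. Therefore
$$h^{-1}\mathrm E_*\{\xi^{(r)}(\Lambda_r-1)\}\longrightarrow\varkappa\,\mathrm E\Big\{\xi_\infty(0)\,\alpha_0^{-1/2}\int_{-r}^rv^2\,d\mathbb W\Big\}.$$
Here $\xi_\infty(\eta)$ denotes the slope at zero of the greatest convex minorant on $[-r,r]$ of $\sqrt{\alpha_0}\,\mathbb W(v)+\alpha_1v^2/2+\eta v^3/3$. By the Cameron–Martin formula, the last expectation is the derivative of $\mathrm E\xi_\infty(\eta)$ at $\eta=0$.

Let $[a_\eta,b_\eta]$ be the linear piece of this minorant that contains zero. As in Lemma A.2, $\{\xi_\infty(\eta)-\xi_\infty(0)\}/\eta$ lies between the averages of $v^2$ over $[a_\eta,b_0]$ and $[a_0,b_\eta]$. By the uniqueness argument in the proof of (d), $(a_\eta,b_\eta)\to(a_0,b_0)$ almost surely as $\eta\to0$. By bounded convergence, the derivative is the expected average of $v^2$ over $[a_0,b_0]$.

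This interval coincides with the linear piece on the whole line, which is distributed as $sI$, whenever the latter lies in $(-r,r)$. The complementary event has probability $O(r^{-q})$ for every $q$, by (a) and (d). So the derivative tends to $s^2m_2$ as $r\to\infty$. By (B.4), $h^{-1}\mathrm E\xi^0(0)\to\varkappa s^2m_2=\gamma(y)$. $\square$

**Proof of Lemma 4.1:** Clearly $\int R=1$, and $R$ is symmetric by time reversal. By Lemma 4.4(a,b,d) and Fatou's lemma, $\mathrm E|I|^q<\infty$ for all $q>-1$. Minkowski's inequality gives
$$\|(1+|v|)^qR\|_2\le\mathrm E\{(1+|I|)^q|I|^{-1/2}\}<\infty$$
for every $q\geq0$. This proves the integrability claims for $R$ and $R_z$.

For continuous $f$ with compact support, stationarity gives
$$\iint f(u)f(v)R(v-u)\,du\,dv=\mathrm E\sum_J\frac1{|J|}\Big(\int_Jf\Big)^2\ge0,$$
where $J$ runs over the linear pieces of the minorant. So the Fourier transform $\mathcal FR$ is nonnegative, and hence so is $\mathcal FR_1$.

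Equation (4.1) is therefore solved uniquely by
$$\mathcal F\psi_z=\frac{\mathcal FR_z}{\bar S+\mathcal FR_1}.$$
The numerator and all its derivatives are in $L_2$. The denominator is at least $\bar S$ and has bounded derivatives of all orders. So $\mathcal F\psi_z$ and all its derivatives are in $L_2$, which gives the integrability claim for $\psi_z$. The quotient is even, and its value at zero is $F_0(t_0,z)/\{\bar S+F_0(t_0,1)\}=F_0(t_0,z)$. $\square$
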